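# PACKING, ENTROPY AND POSTERIOR CONSISTENCY FOR DIRICHLET MIXTURES OF FINITELY SUPPORTED MEASURES

Claude

*Autonomous unpublished manuscript*

A prior on a convex set of probability measures can be obtained by mixing its extreme points with a Dirichlet process. Under moment, quantile and stochastic ordering constraints the extreme points have finite support, and the usual theory of posterior consistency does not cover continuous data. We study the posterior when the true distribution is continuous and has finite Kullback–Leibler divergence from the prior mean. The posterior packs the sample into asymptotically as few components as possible. Under a further finite entropy condition, it converges to a limit determined by the optimal packing closest to the prior. For a closed convex set, with a positive continuous base density on extreme points having $r$ atoms, the posterior is consistent throughout the model if and only if every atom has weight $1/r$. In the location problem with mean-zero errors in $\mathbb R^d$ and a positive base density, the posterior for the mean concentrates on the centerpoints of the true distribution. On the line, it therefore concentrates on the median.

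*Key words and phrases.* Centerpoint, convex constraints, Dirichlet process, posterior inconsistency, Schrödinger problem, stochastic ordering.

**1. Introduction.** Fixing a mean, fixing several quantiles, or requiring several distributions to be stochastically ordered each defines a convex set of probability measures. Hoff (2003a) proposed a single method of Bayesian inference for all such sets. Write the unknown measure as a mixture of extreme points $P_s$,
$$P=T(Q)=\int P_s\,dQ(s),$$
and give $Q$ a Dirichlet process prior. The constraint then holds automatically, and the prior can be given full weak support. Hoff derived posteriors for a mean and for a median in this way, and developed the method for stochastic orderings in Hoff (2003b). It is natural to ask whether these posteriors approach the truth as the sample grows, and, if not, what they approach.

The standard theory does not answer this question. Consistency results for Dirichlet mixtures, such as those of Ghosal, Ghosh and Ramamoorthi (1999), rest on the theorem of Schwartz (1965) and concern components with densities. Here the components have finite support, so $P$ is singular with respect to every continuous distribution. This need not be harmful, since the Dirichlet process itself is discrete and is consistent everywhere.

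Some failures in related models are known. Doss (1985) and Diaconis and Freedman (1986) found inconsistent posteriors for a location parameter, caused by the base density acting as a misspecified parametric likelihood. Pruitt (1988) gave an inconsistent Dirichlet posterior for bivariate censored data; see also Ghosh, Hjort, Messan and Ramamoorthi (2006). To our knowledge, no general description of the limit has been given.

In this article we give one. The mechanism is that distinct observations can be different atoms of the same component. Each component saved in this way multiplies the posterior weight by a factor of order $n$. The posterior therefore solves a packing problem, at scale $n\log n$, and uses the base density and the weights of the atoms only to break ties, at scale $n$. Under a Kullback–Leibler condition on the true distribution, we prove the following.

- For components with at most $r$ atoms, the number of components in use is asymptotically the smallest possible. Under a finite entropy condition, the posterior converges to the limit given by the optimal packing of least relative entropy (Theorem 1).
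- For closed convex models and regular base measures, the method is consistent throughout the model exactly when the extreme points are uniform on their supports (Theorem 2). It succeeds for medians and for orderings with balanced groups. It fails for means, for any other single quantile and for unbalanced groups.
- With a positive base density, the posterior for a mean in $\mathbb R^d$ concentrates on the points of halfspace depth at least $1/(d+1)$ (Theorem 3). In particular, Hoff's posterior for a univariate mean estimates the median.

The closest mathematical antecedents concern Gibbs distributions on permutations and their relation to entropic optimal transport [Mukherjee (2016), Harchaoui, Liu and Pal (2024), Duan, Lyu and Powell (2026)], and entropy formulas for counting matchings [Cuckler and Kahn (2009)]. In our problem the blocks have several sizes, their weights are merely measurable and may vanish, and a perfect matching need not exist. The main difficulty is to count packings that waste only $o(n/\log n)$ observations. We do this by coupling the sample with a planted packing, combining the sequential coupling of Marton (1986) with a soft covering estimate of the kind used by Wyner (1975) and Cuff (2013).

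Section 2 describes the limit for general mixtures. Section 3 treats convex models, with moment constraints, quantile constraints and stochastic orderings as examples. Section 4 concerns location families, and Section 5 discusses remedies and limitations. The proofs are collected in the Appendix.

**2. The limit of the posterior.**

2.1. *The mixture model.* Let $\mathcal X$ and $\mathcal S$ be Polish spaces and let $s\mapsto P_s$ be a Markov kernel from $\mathcal S$ to $\mathcal X$. The model is
$$Q\sim\mathcal D(\alpha Q_0),\qquad S_1,\dots,S_n\mid Q\sim\text{i.i.d. }Q,\qquad X_i\mid S_i\sim P_{S_i}.$$
We write $P=T(Q)$ for the unknown measure and $P_0=T(Q_0)$ for its prior mean.

The data are in fact i.i.d. from a distribution $F$. All limits of random quantities are in probability, with the data drawn from $F$ and the other variables from the posterior. The posterior is *consistent* at $F$ if $P(\phi)\to F(\phi)$ for every bounded continuous $\phi$, where $P(\phi)=\int\phi\,dP$. We write $\|\cdot\|$ for total variation distance and KL for Kullback–Leibler divergence.

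By Blackwell and MacQueen (1973) and Antoniak (1974), the latent variables can be generated as follows. Draw a partition $\rho$ of $\{1,\dots,n\}$ with probability
$$\Pr(\rho)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{I\in\rho}\alpha\,(|I|-1)!,$$
and give each block $I$ an independent value from $Q_0$. Given these variables and the data, $Q\sim\mathcal D(\alpha Q_0+\sum_i\delta_{S_i})$.

The observations in a block of size $k$ have law $M_k=\int P_s^k\,dQ_0(s)$. Let $\nu(\cdot\mid x)$ be the conditional law of the block's value given that its observations are $x\in\mathcal X^k$. Let $h_k$ be the density, with respect to $F^k$, of the absolutely continuous part of $M_k$. We take both to be symmetric in $x$, and often drop the subscript of $h_k$. We assume:

- (A1) There is an integer $r$ such that $h_k=0$ for all $k>r$.
- (A2) $\mathrm{KL}(F\mid P_0)<\infty$.

Condition (A1) holds whenever $F$ is nonatomic and each $P_s$ is supported on at most $r$ points. Condition (A2) implies $\log h_1\in L^1(F)$.

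Whenever $F\ll P_0$ we may take $h_1>0$ everywhere. Put
$$W(\rho)=\Pr(\rho)\prod_{I\in\rho}h(X_I),\qquad Z_n=\sum_\rho W(\rho).$$
Outside an $F^n$-null set, no subtuple of the data lies in the null sets carrying the singular parts of the $M_k$. There the prior predictive law has the positive density $Z_n$ with respect to $F^n$. Hence all versions of the posterior agree $F^n$-almost surely. The partition $\rho$ has posterior probability $W(\rho)/Z_n$, and given $\rho$ the block values are independent with laws $\nu(\cdot\mid X_I)$.

2.2. *Packings.* Let $\Omega$ be the disjoint union of $\mathcal X,\mathcal X^2,\dots,\mathcal X^r$. Let $R$ be the finite measure on $\Omega$ which equals $k^{-1}h_kF^k$ on $\mathcal X^k$.

DEFINITION 1. A *packing* of $F$ is a measure $\gamma\ll R$ on $\Omega$ whose restrictions $\gamma_k$ to $\mathcal X^k$ are symmetric and satisfy
$$\sum_{k=1}^r\int(\delta_{x_1}+\cdots+\delta_{x_k})\,d\gamma_k(x)=F.\tag{2.1}$$
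Let $|\gamma|$ denote its total mass, and let $\tau$ be the infimum of $|\gamma|$ over all packings. A packing is *optimal* if $|\gamma|=\tau$.

A packing is the population version of a partition of the sample, and $|\gamma|$ is the number of blocks per observation. Clearly $1/r\le\tau\le1$. The number $\tau$ depends on the prior only through the sets $\{h_k>0\}$. Define
$$H(\gamma)=\int\log\frac{d\gamma}{dR}\,d\gamma .$$
If some optimal packing has $H<\infty$, then a unique optimal packing $\gamma^*$ minimizes $H$, as shown in the Appendix. Our last condition is:

- (A3) Some optimal packing has $H<\infty$, and $\int\log^+h\,d\gamma^*<\infty$.

By (2.1), the second requirement is automatic if $\log h_k(x)\le\sum_i\psi(x_i)$ for some $\psi\in L^1(F)$.

THEOREM 1. *Assume* (A1) *and* (A2).

(i) *The number of blocks and the marginal likelihood satisfy*
$$\frac{|\rho|}{n}\to\tau,\qquad\frac{\log Z_n}{n\log n}\to-\tau .$$

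(ii) *If* (A3) *also holds, then*
$$\log Z_n=-n\tau\log\frac{n}{e\alpha}-nH(\gamma^*)+o_p(n),$$
*and $n^{-1}\sum_{I\in\rho}f(X_I)\to\gamma^*(f)$ for every bounded measurable symmetric $f$ on $\Omega$. Moreover, $Q(\phi)\to Q^*(\phi)$ for every bounded measurable $\phi$, where*
$$Q^*=\sum_{k=1}^r k\int\nu(\cdot\mid x)\,d\gamma_k^*(x).\tag{2.2}$$
*Thus the posterior of $P$ converges to $T(Q^*)$, and it is consistent if and only if $T(Q^*)=F$.*

No continuity is assumed, and $F$ need not belong to the model. The limit does not depend on $\alpha$. When $\tau=1/r$, the measure $r\gamma^*$ is the coupling of $r$ copies of $F$ closest to $h_rF^r$ in relative entropy, that is, the solution of a multimarginal Schrödinger problem.

Comparing (2.1) with (2.2) shows two sources of bias. If a block contains all the atoms of its component, the data give these atoms equal weights, whereas the posterior gives them the weights of $P_s$. If a block is incomplete, the missing atoms are drawn from the base measure.

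*Missing data.* Suppose $S$ is bivariate with true law $\Lambda$. Independently of $S$, we see only the first coordinate with probability $\beta$, only the second with probability $\beta$, and otherwise both. Let $Q_0$ be a product of nonatomic measures, with $\mathrm{KL}(\Lambda\mid Q_0)<\infty$. The only blocks of size greater than one join a first coordinate to a second, and on these $h_2(x_1,x_2)=h_1(x_1)h_1(x_2)$. Optimal packings pair all the incomplete cases, and $H$ is smallest when they are paired independently. Therefore
$$Q^*=(1-2\beta)\Lambda+2\beta\,\Lambda_1\times\Lambda_2 ,$$
where $\Lambda_1,\Lambda_2$ are the marginals of $\Lambda$. The dependence is attenuated even though the data are missing completely at random.

**3. Convex models.** Let $\mathcal X$ be a closed subset of $\mathbb R^d$, or a finite disjoint union of such sets. Let $C$ be a weakly closed convex set of probability measures on $\mathcal X$. We call a Dirichlet mixture *regular* for $C$ if:

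- $\mathcal S$ is a set of $r$-tuples of distinct points of $\mathcal X$, open in the ambient Euclidean space, and no two of its members are permutations of each other;
- each $P_s=\sum_{j=1}^r w_j(s)\delta_{s_j}$ is an extreme point of $C$;
- the weights $w_j$ and the Lebesgue density $q_0$ of $Q_0$ are positive and continuous on $\mathcal S$.

Let $\mathcal M$ be the set of distributions $F$ which satisfy (A2) and are total variation limits of mixtures $T(Q)$.

THEOREM 2. *A regular mixture is consistent at every $F\in\mathcal M$ if and only if $w_j\equiv1/r$ for all $j$. Furthermore, if $P_{s^0}$ has unequal weights for some $s^0\in\mathcal S$, then the posterior is inconsistent at every $F\ll P_0$ in some weak neighborhood of $P_{s^0}$.*

We now apply the two theorems to the convex sets of Hoff (2003a). Closedness and the form of the extreme points are established in Section 2 of that paper.

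*Moment constraints.* Let $C$ be the measures on a cube with a given interior mean. The extreme points with $d+1$ atoms sit on simplices containing the mean, and their weights are its barycentric coordinates. These are not constant, so every regular mixture of them is inconsistent somewhere in $\mathcal M$.

More can be said on the real line. There the extreme points are $(b\delta_{-a}+a\delta_b)/(a+b)$ for $a,b>0$. Given a positive mean-zero density $p_0$, Hoff's base density is
$$q_0(-a,b)\propto(a+b)\,p_0(-a)\,p_0(b),\tag{3.1}$$
and the prior mean $P_0$ has density $p_0$.

PROPOSITION 1. *Let the base density be* (3.1). *Suppose $F$ has mean zero, satisfies* (A2) *and $\int\bigl|\log|x|\bigr|\,dF<\infty$, and charges both $(-\delta,0)$ and $(0,\delta)$ for every $\delta>0$. Then the posterior is inconsistent at $F$. If $F$ also has median zero, the posterior converges to a distribution under which $|X|$ is strictly stochastically smaller than under $F$.*

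For an explicit limit, take instead $q_0(-a,b)\propto(a+b)^2e^{-(a^2+b^2)/2}$ and let $F$ be standard normal. Then $h_2$ is a product, so $a$ and $b$ are independent under $Q^*$. The limit $T(Q^*)$ has variance $E(ab)=2/\pi$.

Tests are affected as well. Under (A2), the prior (3.1) has $\tau=\max\{F(-\infty,0),F(0,\infty)\}$, whereas the unconstrained prior $P\sim\mathcal D(\alpha P_0)$ has $\tau=1$. By Theorem 1(i), the Bayes factor in favor of mean zero tends to infinity whenever $F$ charges both half-lines, whatever its mean.

*Quantile constraints.* Suppose $r$ consecutive intervals partitioning the line have prescribed probabilities $w_1,\dots,w_r$. An extreme point puts an atom of weight $w_j$ in the $j$th interval. By Theorem 2, a regular mixture is consistent on $\mathcal M$ exactly when the quantile levels are equally spaced.

For a product base measure the error can be computed. Let $Q_0=G_1\times\cdots\times G_r$, where each $G_j$ has a density, and let $F=\sum_jw_jF_j$. Here $G_j$ and $F_j$ are carried by the $j$th interval.

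PROPOSITION 2. *Assume* (A2).

(i) *If $r=2$ and $w_1=\beta<1/2$, the posterior converges to*
$$\beta\{2\beta F_1+(1-2\beta)G_1\}+(1-\beta)F_2 .$$

(ii) *If $r\ge3$ and all $w_j=1/r$, then for every bounded measurable $\phi$,*
$$n^{1/r}\bigl(E[P(\phi)\mid X_1,\dots,X_n]-F(\phi)\bigr)\to r^{-1}(\alpha\,r!)^{1/r}\{P_0(\phi)-F(\phi)\}.$$

When the fifth percentile is fixed, 90 percent of the limiting lower tail is thus the prior guess. When the three quartiles are fixed, the posterior mean is consistent, but the prior guess is forgotten only at rate $n^{-1/4}$.

*Stochastic orderings.* Let $r$ groups be partially ordered. We regard an observation as a pair consisting of a group label and a real response, the labels being i.i.d. with positive probabilities $\pi_j$. These probabilities do not enter the posterior. The extreme points are $\sum_j\pi_j\delta_{(j,s_j)}$, where $s$ respects the order, and we let $\mathcal S$ be the set on which the inequalities are strict.

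Any ordered collection $(F_1,\dots,F_r)$ with densities is a total variation limit of mixtures over $\mathcal S$. To see this, take the quantile coupling and shift its coordinates by small, strictly ordered amounts.

By Theorem 2, if all $\pi_j=1/r$, a regular mixture is consistent at every ordered collection satisfying (A2). Under (A3), $Q^*$ is then the coupling of $F_1,\dots,F_r$ minimizing $\mathrm{KL}(Q\mid Q_0)$, the measure studied by Kullback (1968). If the $\pi_j$ are not all equal, every regular mixture is inconsistent at some ordered collection satisfying (A2).

**4. Location families.** Now let $X_i=\theta+\varepsilon_i\in\mathbb R^d$, with errors drawn from $T(Q)$. The parameter $\theta$ is independent of $Q$ and has a prior $\pi$ with full support.

Let $\mathcal S$ be the set of simplices containing the origin in their interior, with vertices $s_1,\dots,s_{d+1}$ listed in lexicographic order. Let $P_s=\sum_jw_j(s)\delta_{s_j}$ with positive measurable weights. Barycentric weights give the mean-zero model. For $d=1$, constant weights give a quantile model.

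The *depth* $D(\theta)$ is the infimum of the $F$-probabilities of closed halfspaces containing $\theta$. A *centerpoint* of $F$ is a point of depth at least $1/(d+1)$.

THEOREM 3. *Suppose $Q_0$ has a positive Lebesgue density on $\mathcal S$, and $\mathrm{KL}(F\mid P_0(\cdot-\theta))<\infty$ for every $\theta$. Then, whatever the weights $w_j$, every open set containing the centerpoints of $F$ has posterior probability tending to one.*

*Mean.* On the line the centerpoints are the medians. Suppose the conditions of Theorem 3 hold and $F$ has a unique median. Then the posterior for the mean in Corollary 3 of Hoff (2003a) converges to that median, and is inconsistent whenever the mean and median differ. No other choice of $\alpha$ or of a base density satisfying the conditions changes this. The posterior for any other quantile also converges to the median.

*Median.* The same effect helps when the median is the target. Under the same conditions, the posterior in Corollary 4 of Hoff (2003a) is consistent however wrong the shape of the base density may be. This contrasts with the posterior of Doss (1985), despite the similarity of the two formulas. The misspecified parametric likelihood acts at scale $n$, and in Hoff's model it is overruled by the packing term.

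**5. Discussion.** A mixture representation describes the members of a convex set correctly, but a Dirichlet prior on the mixing measure also expects components to be used repeatedly. With continuous data it can reuse a component only by assigning observations to different atoms. The resulting inference reflects the geometry of the supports more than the constraint which produced them.

There is a simple remedy for rational quantile levels. The sufficiency part of Theorem 2 does not use extremality. To fix the $a/r$ quantile at zero, one can therefore mix uniform measures on $r$ points, exactly $a$ of which are negative. This device is not available for a mean, because equally weighted tuples with mean zero have Lebesgue measure zero.

Several questions remain open. If (A3) fails, Theorem 1 gives the number of blocks but does not identify a limit. For $d\ge2$ the set of centerpoints can have interior, and Theorem 3 does not say where in it the posterior settles. Finally, (A1) excludes models in which arbitrarily many observations can share a component, as happens with rounded data and with most forms of censoring.

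## APPENDIX: PROOFS

Put $\ell_n=\log(n/e\alpha)$. The prior probability that $\rho$ has $N_k$ blocks of size $k$ for each $k$ is
$$\mathrm{Ew}(N)=a_n\prod_k\frac{(\alpha/k)^{N_k}}{N_k!},\qquad a_n=\frac{n!\,\Gamma(\alpha)}{\Gamma(\alpha+n)},\qquad n=\sum_kkN_k,\tag{A.1}$$
and $\log a_n=O(\log n)$. The mean and variance formulas for the Dirichlet process give, for bounded measurable $\phi$,
$$Q(\phi)-\frac1n\sum_{i=1}^n\phi(S_i)\to0.\tag{A.2}$$

LEMMA 1. *Let $G$ be a symmetric probability measure on $\mathcal X^k$ with marginal $F'$, and suppose $\mathrm{KL}(G\mid F'^k)<\infty$. One can construct i.i.d. tuples $\xi_1,\dots,\xi_N\sim G$, i.i.d. variables $Y_1,\dots,Y_{kN}\sim F'$, and a random bijection between the entries of the tuples and the $Y$'s, such that the expected number of entries differing from their partners is $o(N/\log N)$.*

PROOF. Arrange the tuples as the rows of an array. Reveal the columns in turn. Within each column use an independent uniformly random order, disclosing at each step a row index and its entry.

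Let $f_j(u,\cdot)$ be the $F'$-density of the $j$th coordinate under $G$, given that the earlier coordinates equal $u$. When $M$ entries of column $j$ remain, the next entry has conditional density
$$\bar f=\frac1M\sum_l f_j(U_l,\cdot)$$
given the past. The sum is over the remaining rows, and $U_l$ is the revealed part of row $l$.

Using fresh randomness, couple this entry maximally with a variable $Y$ whose conditional law given the past is $F'$. The $Y$'s so obtained are i.i.d. Each depends only on revealed information and on its own randomization, so including them in the past does not change the conditional laws above. The probability of a mismatch at this step is $\frac12E\int|\bar f-1|\,dF'$.

The set of remaining rows is independent of the array. Hence $\bar f(x)$ is an average of $M$ i.i.d. variables, with mean one for $F'$-almost every $x$. Split $f_j$ according to whether it exceeds $M^{1/2}$. The average of the smaller parts has variance at most $M^{-1/2}$, and therefore
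$$E\int|\bar f-1|\,dF'\le M^{-1/4}+2G(f_j>M^{1/2}).$$
The chain rule for KL gives $\int\log^+f_j\,dG<\infty$, so the right side is $o(1/\log M)$. Summing over $M\le N$ and $j\le k$ proves the lemma. □

LEMMA 2. *Assume* (A1) *and* (A2). *Let $\gamma$ be a packing with $H(\gamma)<\infty$ and $\int\log^+(d\gamma_k/dF^k)\,d\gamma_k<\infty$ for each $k$. Then*
$$\log Z_n\ge-n|\gamma|\ell_n-nH(\gamma)-o_p(n).$$

PROOF. Let $t_k=|\gamma_k|$, and ignore sizes with $t_k=0$. Let $g_k$ be the $F^k$-density of $\gamma_k/t_k$, and let $F_{(k)}$ be the marginal of this measure. Then $F=\sum_kkt_kF_{(k)}$ and
$$\mathrm{KL}(\gamma_k/t_k\mid F_{(k)}^k)\le\mathrm{KL}(\gamma_k/t_k\mid F^k)<\infty.$$
Apply Lemma 1 independently for each $k$, with $\lfloor nt_k\rfloor$ tuples. Denote all the resulting tuples by $\xi_l$.

To construct the sample, draw $n$ independent labels with probabilities $kt_k$. Fill the positions labeled $k$ with the successive $Y$'s of that type, using fresh draws from $F_{(k)}$ if these run out. The sample is i.i.d. $F$, and only $O_p(\sqrt n)$ of the $Y$'s are unused. Let $J_0$ be the set of tuples all of whose entries equal partners that were used. Then $J_0$ omits $o_p(n/\log n)$ tuples, and the set $L$ of sample indices not covered by $J_0$ has size $o_p(n/\log n)$.

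For a fixed set $J$ of tuples, let $N^J$ be the vector counting their sizes and let $n_J$ be their total length. Let $Z(\xi_J)$ be $Z_{n_J}$ evaluated at their entries, and put
$$V_J=\mathrm{Ew}(N^J)\prod_{l\in J}\frac{h(\xi_l)}{g(\xi_l)} .$$
In the expectation of $V_J/Z(\xi_J)$ the densities $g$ cancel. Since $Z$ and $F^{n_J}$ are symmetric,
$$E\frac{V_J}{Z(\xi_J)}\le\int\frac{\sum_{\rho\text{ of type }N^J}W(\rho)}{Z}\,dF^{n_J}\le1 .$$
There are $e^{o(n)}$ sets $J$ omitting at most $n/\log n$ tuples. Markov's inequality and a union bound therefore give, for the random set $J_0$,
$$\log Z(\xi_{J_0})\ge\log V_{J_0}-o_p(n).\tag{A.3}$$

For $n$ i.i.d. integrable variables, the sum of the $o_p(n)$ largest absolute values is $o_p(n)$. Since $H(\gamma)<\infty$, the function $\log(g/h)$ is $\gamma$-integrable. The law of large numbers thus gives
$$\sum_{l\in J_0}\log\frac{g(\xi_l)}{h(\xi_l)}=n\int\log\frac gh\,d\gamma+o_p(n).$$
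Because $N_k^{J_0}=nt_k-o_p(n/\log n)$, Stirling's formula in (A.1) gives
$$\log\mathrm{Ew}(N^{J_0})=-n|\gamma|\ell_n-n\sum_kt_k\log(kt_k)+o_p(n).$$
On $\mathcal X^k$ we have $d\gamma/dR=kt_kg_k/h_k$. Hence $\log V_{J_0}=-n|\gamma|\ell_n-nH(\gamma)+o_p(n)$.

Finally, keep in $Z_n$ only the partitions in which every index of $L$ is a singleton. This gives
$$Z_n\ge Z(\xi_{J_0})\prod_{i\in L}\frac{\alpha\,h_1(X_i)}{\alpha+n}.$$
The product is $e^{o_p(n)}$, since $|L|=o_p(n/\log n)$ and $\log h_1$ is integrable. Together with (A.3), this proves the lemma. □

LEMMA 3. *Assume* (A1) *and* (A2).

(i) *With probability tending to one, every $\rho$ with $W(\rho)>0$ has $|\rho|\ge n\tau-n^{2/3}$.*

(ii) *Partition each $\mathcal X^k$, $k\le r$, into finitely many symmetric cells $A$. The expected sum of $W(\rho)$ over the partitions having $N_A$ blocks in each cell $A$ is zero if $N_A>0$ for some $R$-null cell. Otherwise it is at most*
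$$a_n\exp\Bigl\{-\ell_n\sum_AN_A-nH(\gamma_N)\Bigr\},$$
*where $\gamma_N$ spreads mass $N_A/n$ over $A$ in proportion to $R$.*

(iii) *For $t>0$, we have $E\sum_{|\rho|\ge nt}W(\rho)\le n^{-nt}e^{cn}$, where $c$ depends only on $\alpha$, $r$ and $t$.*

PROOF. (i) Let $K_n$ be the smallest number of blocks in a partition with $W(\rho)>0$. Choose a minimizing partition measurably, order each block at random, and form $n^{-1}\sum_I\delta_{X_I}$. The expectation of this measure satisfies (2.1). It is absolutely continuous with respect to $R$, because each subtuple has law $F^k$ and $h>0$ on the chosen blocks. It is therefore a packing, and $EK_n\ge n\tau$.

Changing one observation changes $K_n$ by at most $r$, since its block can be broken into singletons. The Efron–Stein inequality gives $\operatorname{Var}K_n\le r^2n$, and Chebyshev's inequality gives (i).

(ii) Different blocks of a fixed partition are independent under $F^n$. By (A.1) and the multinomial formula, for counts compatible with sample size $n$ the expectation equals
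$$a_n\prod_A\frac{\{\alpha R(A)\}^{N_A}}{N_A!}.$$
Now use $N!\ge(N/e)^N$.

(iii) Since $R(\Omega)\le r$, summing the last display over counts with $\sum_AN_A=K$ gives at most $a_n(\alpha r)^K/K!$. For $nt\le K\le n$ this is at most $a_nn^{-nt}(e\alpha r/t)^K$. Sum over $K$. □

PROOF OF THEOREM 1. (i) Take a packing with $|\gamma|<\tau+\epsilon$. For $k\ge2$, remove the part of $\gamma_k$ on which $d\gamma_k/dF^k>M$ or $h_k<1/M$, and add its points to $\gamma_1$. For large $M$ the new packing still has mass less than $\tau+\epsilon$. Since $d\gamma_1/dF\le1$ and $\log h_1$ is integrable, it satisfies the conditions of Lemma 2. Hence $Z_n\ge n^{-n(\tau+\epsilon)}$ with probability tending to one.

By Lemma 3(iii) and Markov's inequality, the posterior probability of $|\rho|\ge n(\tau+2\epsilon)$ tends to zero. Lemma 3(i) gives the matching lower bound on $|\rho|$. Together with Lemma 3(iii), it also gives the upper bound on $Z_n$.

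(ii) Measures with bounded mass and bounded $H$ have uniformly integrable $R$-densities. By the Dunford–Pettis theorem, every sequence of them has a setwise convergent subsequence, and $H$ is lower semicontinuous under this convergence. The optimal packings form a convex set, closed under setwise limits, and $H$ is strictly convex where finite. This proves the existence and uniqueness of $\gamma^*$. By (A3), Lemma 2 applies to $\gamma^*$, so
$$\log Z_n\ge-n\tau\ell_n-nH(\gamma^*)-o_p(n).\tag{A.4}$$

By uniform approximation we may assume that $f$ takes finitely many values. Fix $\epsilon\ge0$, and let $B_1,B_2,\dots$ be a countable algebra generating the Borel sets of $\mathcal X$. Put $b_j(x)=\sum_i1_{B_j}(x_i)$ for $x\in\Omega$. Let $\mathcal E_m$ be the set of symmetric $\gamma\ll R$ such that
$$|\gamma|\le\tau+\frac1m,\qquad\max_{j\le m}|\gamma(b_j)-F(B_j)|\le\frac1m,\qquad|\gamma(f)-\gamma^*(f)|\ge\epsilon .$$
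Let $H_m$ be the infimum of $H$ over $\mathcal E_m$, which increases with $m$. A setwise limit of members of $\mathcal E_m$, as $m\to\infty$, is an optimal packing satisfying the last inequality. By compactness and uniqueness, $\lim_mH_m\ge H(\gamma^*)$, and the inequality is strict if $\epsilon>0$.

Fix $m$, and apply Lemma 3(ii) with cells on which $f,b_1,\dots,b_m$ are constant. Consider the partitions with $W(\rho)>0$ and
$$|\rho|\le n(\tau+1/m),\qquad\Bigl|\frac1n\sum_If(X_I)-\gamma^*(f)\Bigr|\ge\epsilon.$$
By the law of large numbers and Lemma 3(i), with probability tending to one they all have $\gamma_N\in\mathcal E_m$ and $|\rho|\ge n\tau-n^{2/3}$. There are polynomially many count vectors. By Markov's inequality, the total weight of these partitions is therefore at most
$$\exp\{-n\tau\ell_n-nH_m+o_p(n)\}.$$
Partitions with $|\rho|>n(\tau+1/m)$ are negligible by part (i). Taking $\epsilon=0$ and $m$ large gives the upper bound matching (A.4). Taking $\epsilon>0$ and dividing by $Z_n$ proves the convergence of $n^{-1}\sum_If(X_I)$.

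Finally, given $\rho$ and the data, $n^{-1}\sum_i\phi(S_i)$ has variance at most $r\|\phi\|_\infty^2/n$. Its mean is $n^{-1}\sum_If(X_I)$, where $f(x)=k\,\nu(\phi\mid x)$ on $\mathcal X^k$. With (A.2), this gives $Q(\phi)\to Q^*(\phi)$. The statement about $P$ follows by taking $\phi(s)=P_s(\psi)$ for bounded measurable $\psi$. □

The *average marginal* of a measure on $\mathcal X^r$ is the mean of its $r$ marginals.

LEMMA 4. *Let $\mathcal X$ be as in Section 3. Let $G$ be a probability measure on an open set $O\subset\mathcal X^r$, whose average marginal $F'$ satisfies $\|F'-F\|\le\eta$, where $\eta>0$. There is a compact set $O'\subset O$ with the following property. Any mixture satisfying* (A1) *and* (A2), *with $h_r>0$ $F^r$-almost everywhere on $O'$, has $\tau\le1/r+(r+1)\eta$.*

PROOF. Divide the ambient space into small cubes. We can choose finitely many products of $r$ cubes whose closures in $\mathcal X^r$ lie in $O$, and which carry $G$-mass at least $1-\eta$. Let $O'$ be the union of these closures.

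Draw a tuple from $G$. Replace its entries by independent draws from $F'$ conditioned on their respective cubes. The average marginal is still $F'$. Next delete each entry with probability $1-d(F\wedge F')/dF'$. Keep the tuple if it lies in a chosen product and has no deleted entry.

The kept tuples define a measure $G'\ll F^r$ on $O'$. Its mass is at least $1-(r+1)\eta$, and its average marginal is at most $F$. Symmetrize $G'/r$ and cover the rest of $F$ by singletons. This is a packing of the required mass. □

PROOF OF THEOREM 2. Suppose all weights equal $1/r$, and let $F\in\mathcal M$. Then $F$ has a Lebesgue density, and $h_r>0$ almost everywhere on $\mathcal S$. Since $T(Q)$ is the average marginal of $Q$, Lemma 4 gives $\tau=1/r$.

Call a block *complete* if it has $r$ elements. The number of incomplete blocks is at most $r|\rho|-n$, which is $o_p(n)$ by Theorem 1(i). The component of a complete block is the uniform measure on its observations. Hence $n^{-1}\sum_iP_{S_i}$ is within $o_p(1)$ of the empirical distribution in total variation. Consistency follows from (A.2).

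For the converse, fix $s^0\in\mathcal S$ and suppose the posterior is consistent at distributions $F_m\ll P_0$ converging weakly to $P_{s^0}$. We show that $w_j(s^0)=1/r$ for all $j$.

Let $B_j(\delta)$ be the open ball of radius $\delta$ about $s_j^0$, and let $V_\delta=\prod_jB_j(\delta)$. Choose $\delta_0$ so that the closed balls of this radius are disjoint and their product lies in $\mathcal S$.

For $k<r$ and $x\in\mathcal X^k$ without ties, $\nu(\cdot\mid x)$ is proportional to a sum over injections $\iota:\{1,\dots,k\}\to\{1,\dots,r\}$. The term for $\iota$ has Lebesgue density $q_0\prod_iw_{\iota(i)}$ on the slice $\{s:s_{\iota(i)}=x_i\text{ for all }i\}$. At most one slice meets $V_\delta$, and the density is bounded above and away from zero on $V_{\delta_0}$. Comparing $V_\delta$ with $V_{\delta_0}$ on that slice gives $\nu(V_\delta\mid x)\le c(\delta/\delta_0)^d$, uniformly in $x$. Fix $\delta<\delta_0$ so that
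$$\nu(V_\delta\mid x)\le1/2\qquad\text{for all incomplete blocks }x.\tag{A.5}$$

Draw a sample of size $n_m$ from $F_m$, draw the latent variables from the posterior, and choose an index $i$ uniformly. Let $\Lambda_m$ be the law of the random measure $P_{S_i}$. By consistency and (A.2), we can take $n_m$ so large that the barycenters of $\Lambda_m$ converge weakly to $P_{s^0}$. The $\Lambda_m$ are then tight. Any limit $\Lambda$ is carried by $C$ and has barycenter $P_{s^0}$.

A weakly closed convex set contains the barycenter of every probability measure on it [Hoff (2003a), Proposition 1]. Suppose $P(\phi)$ were nonconstant under $\Lambda$ for some bounded continuous $\phi$. Conditioning $\Lambda$ on $\{P(\phi)>P_{s^0}(\phi)\}$ and on its complement would express $P_{s^0}$ as a mixture of two different members of $C$, contrary to extremality. Thus $\Lambda$ is the point mass at $P_{s^0}$.

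It follows that, with probability tending to one, $P_{S_i}$ charges each of the $r$ balls $B_j(\delta)$. Since no two members of $\mathcal S$ are permutations of each other, this means $S_i\in V_\delta$. By (A.5), the block containing $i$ is complete with probability tending to one.

A complete block with value in $V_\delta$ has exactly one observation in each ball. Therefore $F_m(B_j(\delta))\to1/r$. Weak convergence gives $F_m(B_j(\delta))\to w_j(s^0)$, so $w_j(s^0)=1/r$.

This proves the last assertion of the theorem. Necessity follows because the measures $T(Q_0(\cdot\mid V_\epsilon))$ have bounded $P_0$-densities, hence belong to $\mathcal M$, and converge to $P_{s^0}$ as $\epsilon\to0$. □

PROOF OF PROPOSITION 1. For observations of the same sign $h_2=0$. For $a,b>0$,
$$h_2(-a,b)=c\,\frac{ab}{a+b}\,h_1(-a)h_1(b)$$
with a constant $c>0$. Hence $\tau=\max\{F(-\infty,0),F(0,\infty)\}$.

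Suppose first that $F$ has median zero. On pairs of opposite sign, $|\log h_2|$ is bounded by a sum of $F$-integrable functions of the two coordinates. Pairing the two halves of $F$ independently therefore verifies (A3). By Theorem 1, $Q^*$ is an absolutely continuous coupling of the two halves. For bounded increasing $\phi$,
$$\int\phi(|x|)\,d\{T(Q^*)-F\}=-\int\frac{(b-a)\{\phi(b)-\phi(a)\}}{2(a+b)}\,dQ^*\le0 .$$
Since $Q^*(a=b)=0$, the inequality is strict when $\phi$ is strictly increasing.

Otherwise, suppose without loss of generality that $\kappa=F(-\infty,0)-F(0,\infty)>0$. Let $n_-$ and $n_+$ be the numbers of negative and positive observations. By Theorem 1(i), the number $|\rho|-n_-$ of unpaired positive observations is $o_p(n)$.

Condition on a given positive observation $b$ being paired, and on all the other pairs. Its partner $-a$ is chosen among at least $n_--n_+$ available observations, with probability proportional to $a/(a+b)$. This weight increases with $a$. The probability that $a\le\eta$ is therefore at most
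$$\frac{\#\{i:-\eta\le X_i<0\}}{n_--n_+}\to\frac{F[-\eta,0)}{\kappa}.$$
Choose $\eta$ so that the limit is less than $0.1$, and put $\delta=\eta/9$. If $b\le\delta$ and $a>\eta$, the component gives $b$ weight at least $0.9$, and it is counted twice in $\sum_iP_{S_i}$. By (A.2),
$$\liminf_nE\,P[0,\delta]\ge2(0.9)^2F[0,\delta]>F[0,\delta].$$
Under consistency the measures $E\,P$ would converge weakly to $F$, and this inequality would contradict the portmanteau theorem. □

PROOF OF PROPOSITION 2. Here $h_k(x)=\prod_ih_1(x_i)$ if the $x_i$ lie in different intervals, and $h_k(x)=0$ otherwise. By (2.1), $\int\log h\,d\gamma$ has the same finite value for all packings.

(i) An optimal packing has pairs of total mass $\beta$, and singletons in the second interval of total mass $1-2\beta$. Let their normalized laws be $G$ and $G'$. Up to a constant, $H$ equals
$$\beta\,\mathrm{KL}(G\mid F_1\times F_2)+(1-2\beta)\,\mathrm{KL}(G'\mid F_2).$$
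The feasible choice $G=F_1\times F_2$, $G'=F_2$ makes this zero. For a singleton $x$ we have $\nu(\cdot\mid x)=G_1\times\delta_x$. Hence $Q^*=\{2\beta F_1+(1-2\beta)G_1\}\times F_2$, and Theorem 1 gives the result.

(ii) Let $n_j=n/r+O_p(\sqrt n)$ be the number of observations in interval $j$, and let $\hat F_j$ be their empirical distribution. For nonempty $A\subset\{1,\dots,r\}$, let $N_A$ count the blocks meeting exactly the intervals in $A$. Put $U_j=\sum_{A\not\ni j}|A|N_A$. The posterior of $\rho$ is symmetric in the observations within each interval. Writing $X$ for the data, we therefore have
$$E[P\mid X]=\frac1r\sum_j\{\omega_jG_j+(1-\omega_j)\hat F_j\},\qquad\omega_j=\frac{\alpha+E[U_j\mid X]}{\alpha+n}.$$

There are $\prod_jn_j!/\prod_AN_A!$ partitions with given counts. Consequently, for any $z>0$, the $N_A$ are distributed as independent Poisson variables with means $\alpha(|A|-1)!\,z^{|A|}$, conditioned on $\sum_{A\ni j}N_A=n_j$ for all $j$. Put
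$$\mu=\alpha(r-1)!\,z^r,\qquad\lambda=\alpha(r-2)!\,z^{r-1},$$
and choose $z$ so that $\mu+(r-1)\lambda=n/r$. Then $z\sim\{n/(\alpha\,r!)\}^{1/r}$, and $\lambda$ is of order $n^{1-1/r}$.

Let $K=\lfloor n/r+\lambda\rfloor$. The conditioning event contains the configuration with $K-n_j=\lambda+O_p(\sqrt n)$ blocks missing only interval $j$, with $n-(r-1)K=\mu+O(1)$ complete blocks, and with no others. By Stirling's formula its Poisson probability is
$$\exp\{-O_p(n/\lambda+z^{r-2}+\log n)\}=e^{-o_p(\lambda)},$$
where we used $r\ge3$.

Without the conditioning, Chernoff's bound gives $\Pr\{|U_j-(r-1)\lambda|>\epsilon\lambda\}\le e^{-c_\epsilon\lambda}$ for large $n$, with $c_\epsilon>0$. Under the conditioning $U_j\le n$. It follows that $E[U_j\mid X]\sim(r-1)\lambda=\mu/z$. Thus $\omega_j\sim1/(rz)$. Since $\hat F_j(\phi)-F_j(\phi)=O_p(n^{-1/2})$, the result follows. □

PROOF OF THEOREM 3. The assumptions imply that $F$ has a Lebesgue density. For each $\theta$, the shifted mixture satisfies (A1) with $r=d+1$, and satisfies (A2). Denote its quantities by $\tau(\theta)$, $W_\theta$ and $Z_n(\theta)$. The posterior of $\theta$ is proportional to $Z_n(\theta)\,d\pi(\theta)$.

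Let $O_\theta$ be the open set of $(d+1)$-tuples whose convex hull contains $\theta$ in its interior. The shifted $h_{d+1}$ is positive almost everywhere on $O_\theta$, and we take it to vanish elsewhere.

We first show that, for each $\eta>0$,
$$\tau(\theta)\le\frac1{d+1}+(d+2)\eta\quad\text{on a nonempty open set of }\theta.\tag{A.6}$$
The theorem of Tverberg (1966) states that any $(d+1)(m-1)+1$ points in $\mathbb R^d$ can be divided into $m$ sets whose convex hulls have a common point. By Carathéodory's theorem each set can be reduced to at most $d+1$ points. After redistributing the unused points, any $(d+1)m$ points can thus be divided into $m$ tuples of size $d+1$ whose hulls have a common point.

Apply this to point sets whose empirical distributions converge to $F$. The empirical laws of the tuples are tight, and so the common points are bounded. Along a subsequence we obtain a point $\theta_0$ and a probability measure $G$ with average marginal $F$, such that $G$-almost every tuple has $\theta_0$ in its closed convex hull. Translate the coordinates so that $\theta_0=0$.

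We now perturb $G$ so that the origin is interior. If $G$ is split into countably many pieces, every marginal of every piece is absolutely continuous. Translation is continuous in $L^1$. Translating the coordinates in each piece by sufficiently small fixed vectors therefore changes the average marginal arbitrarily little in total variation, and keeps it absolutely continuous. We use this twice.

First, split $G$ according to the index set of an affinely independent subtuple whose hull contains the origin, and translate only the other coordinates. By Fubini's theorem, almost every choice of translations makes almost every tuple affinely independent. Second, split according to a rational point $v$ in the interior of the resulting simplex, and translate all coordinates by $-tv$ with $t>0$ small. Since $tv$ is interior to the simplex, the origin becomes interior.

We obtain a probability measure on $O_{\theta_0}$ whose average marginal is within $\eta$ of $F$. The compact set $O'$ of Lemma 4 lies in $O_\theta$ for all $\theta$ near $\theta_0$. This proves (A.6).

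Fix $\epsilon>0$. By (A.6) and Theorem 1(i), there is a nonempty open set $V$ such that, for each $\theta\in V$, with probability tending to one,
$$Z_n(\theta)\ge z_n:=n^{-n\{1/(d+1)+\epsilon/(4d)\}}.$$
By Fubini's theorem, the $\pi$-measure of the $\theta\in V$ at which this fails tends to zero in probability. Hence $\int Z_n\,d\pi\ge\pi(V)z_n/2$ with probability tending to one.

Now suppose $D(\theta)\le1/(d+1)-\epsilon$. If $W_\theta(\rho)>0$, each block of size $d+1$ has a point in every closed halfspace containing $\theta$. Halfspaces form a Glivenko–Cantelli class. With probability tending to one, simultaneously for all such $\theta$, there are therefore at most $n\{1/(d+1)-\epsilon/2\}$ blocks of size $d+1$. All other blocks have at most $d$ points, so
$$|\rho|\ge nt,\qquad t=\frac1{d+1}+\frac{\epsilon}{2d}.$$
The bound in Lemma 3(iii) is uniform in $\theta$. By Markov's inequality,
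$$\int\sum_{|\rho|\ge nt}W_\theta(\rho)\,d\pi(\theta)=o_p(z_n).$$
Thus the posterior probability of $\{D\le1/(d+1)-\epsilon\}$ tends to zero.

The function $D$ is upper semicontinuous and vanishes at infinity. The complement of an open set containing the centerpoints therefore lies in $\{D\le1/(d+1)-\epsilon\}$ for some $\epsilon>0$, which completes the proof. □

## REFERENCES

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

CUCKLER, B. and KAHN, J. (2009). Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica* **29** 327–335.

CUFF, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* **59** 7071–7096.

DIACONIS, P. and FREEDMAN, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

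DOSS, H. (1985). Bayesian nonparametric estimation of the median. II. Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

DUAN, D., LYU, H. and POWELL, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. Preprint, arXiv:2610.14616.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

GHOSH, J. K., HJORT, N. L., MESSAN, C. and RAMAMOORTHI, R. V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136** 2297–2308.

HARCHAOUI, Z., LIU, L. and PAL, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30** 1945–1970.

HOFF, P. D. (2003a). Nonparametric estimation of convex models via mixtures. *Ann. Statist.* **31** 174–200.

HOFF, P. D. (2003b). Bayesian methods for partial stochastic orderings. *Biometrika* **90** 303–317.

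KULLBACK, S. (1968). Probability densities with given marginals. *Ann. Math. Statist.* **39** 1236–1243.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

MUKHERJEE, S. (2016). Estimation in exponential families on permutations. *Ann. Statist.* **44** 853–875.

PRUITT, R. C. (1988). An inconsistent Bayes estimate in bivariate survival curve analysis. Technical report, Univ. Minnesota.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

TVERBERG, H. (1966). A generalization of Radon's theorem. *J. London Math. Soc.* **41** 123–128.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
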